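\documentclass[a4paper,12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage[left=3cm,right=2.5cm,bottom=3.5cm,top=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[Thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Equivalence tests for multinomial distributions -- how much power survives at a kink}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study by how much the power of an equivalence test for two multinomial distributions can exceed its level, uniformly over the alternatives at distance at least $\delta/\sqrt n$ from the null hypothesis, near a boundary point where the norm is not differentiable. The number of classes is fixed, $n$ is large in terms of $\delta$, and $\delta\to0$. For every norm this gain is at most $\exp\{-(8G/\pi^3+o(1))\log^2(1/\delta)\}$, where $G$ is Catalan's constant. A randomized test attains this bound if the norm is locally the maximum of two linear forms. For the $L^1$-norm with $m$ tied classes, $8G/\pi^3$ has to be replaced by a factor of exact order $\sqrt{m2^m}$. For the maximum norm with $m$ extremal classes the factor is only $O(m\log m)$.
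\end{abstract}

\section{Introduction}\label{sec1}

Let $X\sim{\rm Multi}(n_1,p)$ and $Y\sim{\rm Multi}(n_2,q)$ be independent multinomial vectors with $k$ classes, and let $n=n_1+n_2$. Equivalence of the two distributions is established by rejecting $H_0$ in the problem
\begin{equation}\label{hyp}
H_0:\|p-q\|\ge\epsilon\quad vs.\quad H_1:\|p-q\|<\epsilon ,
\end{equation}
where the norm and the threshold $\epsilon>0$ are given. Problems of this type were first treated for smooth distances \citep[see][]{wellek,ostrovski}. \cite{bdk} showed that a constrained bootstrap test is consistent and has pointwise asymptotic level $\alpha$ for the maximum norm and the $L^1$-norm as well, although the ordinary bootstrap fails at their kinks \citep{fang}. At boundary points where the norm is differentiable the rejection probability of their test tends to $\alpha$. At a kink they obtain only an inequality, and their simulations show that the test is conservative there. This raises the question of how much a better test could achieve at such a point.

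The known answers are mostly qualitative. Corners of a hypothesis can rule out non-trivial unbiased tests, see \cite{lehmann} and, for multinomial polytope hypotheses, \cite{mccormack}. \cite{hirano} proved related impossibility results for estimators, while \cite{berger} constructed tests which recover some of the power lost near a corner.

The power function of a multinomial test is a polynomial, so the question is also related to work in complexity theory. Using the rational approximation of \cite{newman}, \cite{brs} constructed polynomials whose sign identifies an intersection of half-spaces, and \cite{klivans} bounded their coefficients in terms of a margin $\rho$. For two half-spaces a degree of order $\log(1/\rho)$ is necessary \citep{sherstov}, and \cite{bun} recently proved a robust version of this bound.

\medskip\noindent{\bf Our contribution:} We consider the largest amount by which the power of a level $\alpha$ test can exceed $\alpha$ at all alternatives near a given boundary point which satisfy $\|p-q\|\le\epsilon-\delta/\sqrt n$. Where the norm is locally linear, classical one-sided theory gives a gain of order $\delta$. We prove that at any kink of any norm, for $\delta\to0$ and $n$ large in terms of $\delta$, the gain is at most
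\begin{equation}\label{kappa}
\delta^{(\kappa+o(1))\log(1/\delta)},\qquad \kappa=\frac{8G}{\pi^3}=0.2363\ldots,\qquad G=\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}.
\end{equation}
We construct a test attaining \eqref{kappa} when exactly two flat faces of the unit ball meet. This covers both non-differentiable scenarios simulated by \cite{bdk}. The constant depends neither on the angle between the faces nor on the class probabilities or the level.

We also show that the two norms which their theorem treats alike behave very differently at higher kinks. For a fixed number $m$ of tied classes, the factor in front of $\log^2(1/\delta)$ lies between two absolute multiples of $\sqrt{m2^m}$ for the $L^1$-norm. For the maximum norm with $m$ extremal classes it is $O(m\log m)$.

The last bound uses the construction of \cite{brs}. Combined with our reductions, the results quoted above would also give the order $\log^2(1/\delta)$ of the exponent, with unspecified constants. To our knowledge the constant $\kappa$ and the order $\sqrt{m2^m}$ are new, also as statements about polynomials.

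\section{Guaranteed power at a kink}\label{sec2}

Let $\Theta$ be the set of pairs $(p,q)$ of probability vectors with positive entries, and let $\HH=\{\theta\in\R^k:\sum_i\theta_i=0\}$ be the space containing their differences. We regard $\|\cdot\|$ as a function on $\HH$, and all statements about its differentiability or linearity refer to this space. We fix $\alpha\in(0,1)$ and assume $\min(n_1,n_2)\ge\tau n$ for a fixed $\tau>0$. Tests may be randomized, and $\beta_\varphi(p,q)$ denotes the rejection probability of the test $\varphi$. For $U\subset\Theta$ and $\delta>0$ put
\[
U_0=\{(p,q)\in U:\|p-q\|\ge\epsilon\},\qquad U_\delta=\{(p,q)\in U:\|p-q\|\le\epsilon-\delta/\sqrt n\},
\]
and define
\[
\gamma_n(\delta,U)=\sup_{\varphi:\ \beta_\varphi\le\alpha\text{ on }H_0}\ \inf_{U_\delta}\beta_\varphi-\alpha,\qquad
\Gamma_n(\delta,U)=\sup_\varphi\Big(\inf_{U_\delta}\beta_\varphi-\sup_{U_0}\beta_\varphi\Big).
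\]
The \emph{gain} $\gamma_n$ refers to tests of finite sample level $\alpha$ on the whole null hypothesis. No level condition enters $\Gamma_n$, and $\gamma_n\le\Gamma_n$. Throughout, $L=\log(1/\delta)$ and $|\cdot|$ is the maximum norm.

Our tests use two local models for $\epsilon-\|\theta\|$, namely
\[
\psi_\infty(x)=\min_{i\le m}x_i\quad\text{on }\R^m,\qquad \psi_1(y,x)=y-\sum_{i=1}^m|x_i|\quad\text{on }\R^{m+1}.
\]
Let $\psi$ be one of them and $d$ the number of its variables. With $\mathbf e=(1,\dots,1)$ for $\psi_\infty$ and $\mathbf e=(1,0,\dots,0)$ for $\psi_1$ we have $\psi(z+t\mathbf e)=\psi(z)+t$. Suppose that for an affine map $A:\HH\to\R^d$ and some $\eta>0$
\begin{equation}\label{model}
\epsilon-\|\theta\|=\psi(A\theta)\quad\text{if $\theta$ is within $|\cdot|$-distance $2\eta$ of }W=\{p-q:(p,q)\in U\}.
\end{equation}
We call a real polynomial $P$ a \emph{$(\rho,g)$-separator} for $\psi$ if the absolute values of its coefficients sum to at most $1$ and if, on $[-1,1]^d$,
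\[
P\ge g\ \text{ where }\psi\ge\rho,\qquad P\le-g\ \text{ where }\psi\le-\rho .
\]
Let $[t]_r$ be the truncation of $t$ to $[-r,r]$, applied to vectors coordinatewise, and let $R=L^2$. For $w\in\R^d$ we define a recentred point $\bar w$ by
\[
\bar w=[w]_{2R}\ \text{ for }\psi_\infty,\qquad
\bar w=\Big([\psi_1(w)]_{(d+1)R}+\sum_i\big|[x_i]_R\big|,\ [x]_R\Big)\ \text{ for $\psi_1$ and }w=(y,x).
\]
Algorithm \ref{alg1} turns a separator into a test. Its third step is an unbiased estimator of a polynomial, a device familiar from the estimation of non-smooth functionals \citep{cailow}.

\begin{algorithm}[H]
\small
\caption{Test based on a $(\rho,g)$-separator $P$ of degree $D$, where $\rho=\delta/(4L^4)$}\label{alg1}
\begin{enumerate}
\item Split the $i$th sample at random into a group $0$ of size $\lfloor n_i/2\rfloor$ and groups $1,\dots,D$ of size $\lfloor n_i/(2D)\rfloor$, discarding the rest. Let $\hat\theta^{(j)}$ be the difference of the relative frequencies in the two groups with index $j$.
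\item If $\hat\theta^{(0)}$ has distance more than $\eta$ from $W$, accept $H_0$. Otherwise put $w=\sqrt n\,A\hat\theta^{(0)}$ and
\[
Z^{(j)}=\big[L^{-4}\big(\sqrt n\,A\hat\theta^{(j)}-w+\bar w-\delta\mathbf e/2\big)\big]_1,\qquad j=1,\dots,D .
\]
\item Compute $\hat P\in[-1,1]$ by replacing each monomial $z_{i_1}\cdots z_{i_r}$ of $P$ by $Z^{(1)}_{i_1}\cdots Z^{(r)}_{i_r}$.
\item Reject $H_0$ with probability $\alpha+\alpha'\hat P$, where $\alpha'=\min(\alpha,1-\alpha)$.
\end{enumerate}
\end{algorithm}

\begin{Thm}\label{main}
Let $(p^\circ,q^\circ)\in\Theta$ and $\theta^\circ=p^\circ-q^\circ$ with $\|\theta^\circ\|=\epsilon$, and let $U$ be a sufficiently small neighbourhood of $(p^\circ,q^\circ)$. There are constants $C,\delta_0>0$, not depending on $\delta$ or $n$, such that the following holds for $0<\delta<\delta_0$ and $n\ge L^4$.

\smallskip
(a) If the norm is not differentiable at $\theta^\circ$, then for $n\ge n_0(\delta)$
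\[
\gamma_n(\delta,U)\le\Gamma_n(\delta,U)\le\exp(-\kappa L^2+CL).
\]
The condition $n\ge n_0(\delta)$ is not needed if, near $\theta^\circ$, the norm is a maximum of finitely many linear forms.

\smallskip
(b) If, near $\theta^\circ$, the norm is the maximum of two linear forms, then
\[
\gamma_n(\delta,U)\ge\exp(-\kappa L^2-CL\log L).
\]
If it is the maximum of $m$ linear forms, then $\gamma_n(\delta,U)\ge\exp\{-m(2+\log_4m)L^2\}$.

\smallskip
(c) For the $L^1$-norm, if exactly $m\ge1$ coordinates of $\theta^\circ$ vanish, then
\[
\exp\big(-8\sqrt{m2^m}\,L^2\big)\le\gamma_n(\delta,U)\le\Gamma_n(\delta,U)\le\exp\big(-\tfrac1{700}\sqrt{m2^m}\,L^2\big).
\]
\end{Thm}

\begin{ex}\label{ex1}
Let $k\ge3$. For the maximum norm put $\mathcal E=\{i:|\theta_i^\circ|=\epsilon\}$, and for the $L^1$-norm put $\mathcal N=\{i:\theta^\circ_i=0\}$. Near $\theta^\circ$ we have
\begin{equation}\label{local}
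\|\theta\|_\infty=\max_{i\in\mathcal E}\,\sgn(\theta_i^\circ)\theta_i,\qquad
\|\theta\|_1=\sum_{i\notin\mathcal N}\sgn(\theta_i^\circ)\theta_i+\sum_{i\in\mathcal N}|\theta_i| .
\end{equation}
If $|\mathcal E|=2$ or $|\mathcal N|=1$, respectively, parts (a) and (b) give
\begin{equation}\label{sharp}
\log\gamma_n(\delta,U)=-\frac{8G}{\pi^3}\,L^2+O(L\log L).
\end{equation}

The lower bounds on $\gamma_n$ use only \eqref{model}. This condition also holds for $U=\Theta$, with $m=2k$ for the maximum norm and with $m=k$ and $A\theta=(\epsilon,\theta)$ for the $L^1$-norm. Moreover, for $\epsilon\in(0,2)$ the $L^1$-boundary contains a point with $k-2$ ties. Hence, for small $\delta$ and $n\ge L^4$, the gain over the whole parameter space satisfies
\[
\tfrac1{700}\sqrt{(k-2)2^{k-2}}\ \le\ -\frac{\log\gamma_n(\delta,\Theta)}{L^2}\ \le\ 8\sqrt{k2^k}
\]
for the $L^1$-norm. For the maximum norm with $\epsilon\in(0,1)$ the same ratio is at most $2k(2+\log_4(2k))$.
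\end{ex}

\section{Finite sample consequences}\label{sec3}

For the two norms of Example \ref{ex1} the theorem requires only $n\ge L^4$, so $\delta$ may depend on $n$. Consider the boundary points in the scenarios (3.1)--(3.4) of \cite{bdk}, and alternatives with $\|p-q\|\le\epsilon-n^{-b}$, where $b>1/2$. In (3.1) and (3.3) the norm is locally linear. Lemma \ref{lemtest} below, applied with the $(\rho,\rho)$-separator $P(x)=x$, gives a gain of at least $n^{1/2-b-o(1)}$. In (3.2) and (3.4) we have $|\mathcal E|=2$ and $|\mathcal N|=1$, respectively, and by \eqref{sharp} the best possible gain is
\[
\exp\{-(\kappa(b-1/2)^2+o(1))\log^2n\}.
\]

The bounds on $\Gamma_n$ apply to the constrained bootstrap test and to every recalibration of it. If the guaranteed power of a test exceeds $\alpha+\Gamma_n(\delta,U)$ by some amount, then its size on $U_0$ exceeds $\alpha$ by at least the same amount.

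On the other hand, consider a test whose limiting rejection probability at $(p^\circ,q^\circ)$ is below $\alpha$. For small fixed $\delta$ and large $n$, its power at $(p^\circ-\delta\theta^\circ/(\epsilon\sqrt n),q^\circ)\in U_\delta$ is also below $\alpha$, because the total variation distance between the two distributions of the data is $O(\delta)$. Parts (b) and (c) show that this defect can be avoided for any prescribed small $\delta$.

Algorithm \ref{alg1} serves only to show that the bounds are attained. It depends on $\delta$ and $U$, and we do not propose it for data analysis. The threshold $\delta_0$ depends on $m$, so the theorem does not cover $m\to\infty$ with fixed $\delta$. We have not determined the exact constant when three or more faces meet.

\section{Appendix: Proof of Theorem \ref{main}}\label{sec4}

Below, $\rho>0$ is sufficiently small and $\lambda=\log(1/\rho)$. Constants, including those in $O(\cdot)$, may depend on $m$ and the other fixed quantities, but not on $\rho$, $\delta$, $n$, or the polynomial or test under consideration.

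The Ronkin function of a polynomial $Q\ne0$ in two variables is
\[
N_Q(s,t)=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log|Q(e^{s+ia},e^{t+ib})|\,da\,db .
\]
It is finite, convex and nondecreasing in each variable. The amoeba of $Q$ is the set of $(s,t)$ such that $Q$ has a zero with $|x|=e^s$ and $|y|=e^t$. The Monge--Amp\`ere measure $\mu_N$ of a convex function $N$ assigns to a set the area of its image under the subdifferential of $N$. For smooth $N$ its density is the determinant of the Hessian. We use two published results.
\begin{itemize}
\item[(A)] On the amoeba of $Q$, the measure $\mu_{N_Q}$ is at least $\pi^{-2}$ times Lebesgue measure (\citealp{passare}; see also Corollary 2 in \citealp{mikhalkin}).
\item[(B)] Let $N_1,N_2$ be convex and continuous on a compact rectangle. If $\mu_{N_1}\ge\mu_{N_2}$ in the interior and $N_1\le N_2$ on the boundary, then $N_1\le N_2$ everywhere \citep{rauch}.
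\end{itemize}
We write $\mu_N\ge\pi^{-2}$ for the inequality in (A).

Both upper bounds rest on the following lemma. The sign pattern in (i) is familiar from the spectral curves of dimer models \citep{kos}. Up to normalization, the function $V$ in (ii) is the surface tension of domino tilings \citep{ckp}.

\begin{Lem}\label{key}
(i) For a real polynomial $Q$ we have $\mu_{N_Q}\ge\pi^{-2}$ on the set of $(s,t)$ where the product of the four numbers $Q(\pm e^s,\pm e^t)$ is negative.

(ii) There is a function $V$ on $[-1,1]^2$ with $V(s,t)=-\kappa+O(s^2+t^2)$ and the following property. Let $N\le0$ be convex and continuous on $[s_0-a,s_0+a]\times[t_0-b,t_0+b]$, with $\mu_N\ge\pi^{-2}$ in the interior. Then $N(s_0+as,t_0+bt)\le ab\,V(s,t)$.
\end{Lem}

\begin{proof}
(i) Suppose that $(s,t)$ is not in the amoeba. By the argument principle, the number $j$ of zeros of $x\mapsto Q(x,e^{t+ib})$ in $|x|<e^s$ does not depend on $b$. For $b=0$ and $b=\pi$ this polynomial is real, so the product of its values at $\pm e^s$ has sign $(-1)^j$. The product of the four numbers is then positive. Thus the set in question lies in the amoeba, and (A) applies.

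(ii) On $[-\pi/2,\pi/2]^2$ let $F(u,v)=-\int_v^{\pi/2}\arsinh(\cos u\tan r)\,dr$. This function is continuous by dominated convergence, and it vanishes on the boundary. In the interior,
\[
F_u=\arsinh(\cos v\tan u),\qquad F_v=\arsinh(\cos u\tan v),
\]
so that its Hessian is
\[
\frac1{\sqrt{1-\sin^2u\sin^2v}}\begin{pmatrix}\cos v/\cos u&-\sin u\sin v\\-\sin u\sin v&\cos u/\cos v\end{pmatrix}.
\]
This matrix is positive definite with determinant $1$. Moreover $\nabla F(0,0)=0$ and $F(0,0)=-\int_0^\infty r/\cosh r\,dr=-2G$. Put $V(s,t)=4\pi^{-3}F(\pi s/2,\pi t/2)$. The function $ab\,V((s-s_0)/a,(t-t_0)/b)$ is convex, vanishes on the boundary of the rectangle and has Hessian determinant $\pi^{-2}$. The claim follows from (B).
\end{proof}

\begin{Lem}\label{lemquad}
Let $Q$ be a real polynomial with $|Q|\le1$ on the closed unit bidisc. Suppose that on $[-1,1]^2$ it is positive where $\min(x,y)\ge\rho$ and negative where $\min(x,y)\le-\rho$. Then $\log Q(\rho,\rho)\le-\kappa\lambda^2+O(\lambda)$.
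\end{Lem}

\begin{proof}
By Lemma \ref{key}(i), $\mu_{N_Q}\ge\pi^{-2}$ on $(-\lambda,0)^2$. On $[-\lambda,\lambda]^2$ define $N(s,t)=N_Q(|s|-\lambda,|t|-\lambda)\le0$. This function is convex because $N_Q$ is convex and nondecreasing. It satisfies $\mu_N\ge\pi^{-2}$ in each open quadrant, hence in the whole open square. With $r=\rho e^{\sqrt\lambda}\le1$, Lemma \ref{key}(ii) gives
\[
N_Q(\log r,\log r)=N(\sqrt\lambda,\sqrt\lambda)\le-\kappa\lambda^2+O(\lambda).
\]
The Poisson kernel of the disc of radius $r$ at the point $\rho$ is at least $(r-\rho)/(r+\rho)\ge1-2e^{-\sqrt\lambda}$. Since $\log|Q|$ is nonpositive and subharmonic in each variable,
\[
\log Q(\rho,\rho)\le(1-2e^{-\sqrt\lambda})^2N_Q(\log r,\log r),
\]
which proves the claim.
\end{proof}

The next lemma is responsible for the factor $\sqrt{m2^m}$. The zeros of a polynomial on a line must be shared among exponentially many faces of the $L^1$-ball, so the polynomial changes slowly in size as one of these faces is approached. By Lemma \ref{key} it must then change quickly as a coordinate $x_i$ tends to zero.

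\begin{Lem}\label{lemdeg}
Fix $m\ge1$. Let $P$ be a real polynomial which on $[-1,1]^{m+1}$ is positive where $\psi_1\ge\rho$ and negative where $\psi_1\le-\rho$. If $\rho$ is small enough, its degree satisfies $D>\sqrt{m2^m}\,\lambda/150$.
\end{Lem}

\begin{proof}
Replacing $P(z)$ by $P(z/(m+1))$ and $\rho$ by $(m+1)\rho$, we may assume the sign conditions on $[-m-1,m+1]^{m+1}$. This changes $\lambda$ by a constant. As $35/\kappa<149$, it suffices to prove $D\ge\kappa\sqrt{m2^m}\lambda/35$. We may assume $1\le D\le\sqrt{m2^m}\lambda$.

Let $\|f\|_*$ be the largest modulus of a coefficient of $f$. For polynomials of degree at most $D$ in at most $m+1$ variables, the following quantities agree up to factors $e^{O(D)}=e^{O(\lambda)}$: the number $\|f\|_*$, the maximum of $|f|$ on a fixed polydisc, its maximum on a fixed real box with nonempty interior, and its geometric mean on the unit torus. This follows from the inequalities of Cauchy and Bernstein--Walsh and from \cite{mahler}.

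\emph{Step 1: choice of a coordinate and a scale.} Take a monomial of $P$ whose coefficient has the largest modulus. One of the variables $x_i$, say $x_1$, has exponent at most $D/m$ in it. Write $x'=(x_2,\dots,x_m)$ and
\[
u(t)=\log\|P(y,e^tx_1,x')\|_* .
\]
This is a maximum of affine functions of $t$, whose slopes are the exponents of $x_1$. For $t\le0$ the chosen monomial dominates all monomials with a larger exponent of $x_1$. Hence $u$ is convex with slopes in $[0,D/m]$ on $(-\infty,0]$. Put
\[
J=\lceil4D/(\kappa m\lambda)\rceil,\qquad h=\lambda/(4J),
\]
and divide $[-\lambda/2,0]$ into $J$ intervals of length $2h$. On one of them, $I=[t_0-h,t_0+h]$, the slope of $u$ varies by at most $D/(mJ)\le\kappa\lambda/4$. The chord $\bar u$ of $u$ over $I$ therefore satisfies
\begin{equation}\label{chord}
u\le\bar u\ \text{ on }I,\qquad \bar u(t_0)\le u(t_0)+\kappa\lambda h/8 .
\end{equation}

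\emph{Step 2: $P$ is small near every face with $x_1>0$.} Let $\sigma\in\{\pm1\}^{m-1}$, let $x'$ be real with $\sigma_jx_j\in[0,1]$ for all $j$, and consider
\[
Q(\ell,x_1)=P(\ell+x_1+\sigma^\top x',x_1,x').
\]
At this argument $\psi_1$ equals $\min(\ell,\ell+2x_1)$. So for $\rho\le|\ell|\le|x_1|\le1$ the value $Q(\ell,x_1)$ is positive if $\ell,x_1>0$ and negative otherwise. By Lemma \ref{key}(i), $\mu_{N_Q}\ge\pi^{-2}$ on $[-\lambda,-\lambda/2]\times I$. On this rectangle $N_Q(s,t)\le\bar u(t)+C\lambda$ for a constant $C$. We apply Lemma \ref{key}(ii) to $N_Q-\bar u-C\lambda$ with $a=\lambda/4$ and $b=h$. Together with \eqref{chord} this gives
\[
N_Q(-3\lambda/4,t_0)\le u(t_0)-\kappa\lambda h/8+O(\lambda),
\]
uniformly in $x'$. Put $r=e^{-3\lambda/4}$ and
\[
F_\sigma(\ell,x_1,x')=P(r\ell+e^{t_0}x_1+\sigma^\top x',e^{t_0}x_1,x').
\]
We have just bounded the geometric mean of $|F_\sigma(\cdot,\cdot,x')|$ on the unit torus, for all $x'$ in a unit box. The comparison of norms, first in $(\ell,x_1)$ and then in all variables, yields
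\begin{equation}\label{small}
\log\|F_\sigma\|_*\le u(t_0)-\kappa\lambda h/8+O(\lambda)\qquad\text{for every }\sigma .
\end{equation}

\emph{Step 3: $P$ is not too small near some face.} The linear forms $\sigma^\top x'$ are distinct. Hence there are $c\in(0,1)$ and a box $\mathcal B\subset[-1,1]^{m-1}$ with nonempty interior, depending only on $m$, on which any two of them differ by at least $2c$. (For $m=1$ there is no variable $x'$ and only one $\sigma$.) Choose $y_0,x_1\in[-1,1]$ and $x'\in\mathcal B$ such that $f(y)=P(y,e^{t_0}x_1,x')$ satisfies $\log|f(y_0)|\ge u(t_0)-O(\lambda)$.

The $2^{m-1}$ open discs of radius $c$ around the points $y_\sigma=e^{t_0}x_1+\sigma^\top x'$ are disjoint. Fix a $\sigma$ whose disc contains at most $2^{1-m}D$ zeros of $f$. Write $f(y)=f_0\prod_j(y-\zeta_j)$. By Jensen's formula, the geometric mean of $|F_\sigma(\ell,x_1,x')|=|f(y_\sigma+r\ell)|$ over $|\ell|=1$ is
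\begin{align*}
|f_0|\prod_j\max(r,|\zeta_j-y_\sigma|)&\ge c^Dr^{2^{1-m}D}|f_0|\prod_j\max(1,|\zeta_j-y_\sigma|)\\
&\ge\Big(\frac c{m+2}\Big)^Dr^{2^{1-m}D}|f(y_0)| ,
\end{align*}
where we used $|y_0-y_\sigma|\le m+1$. Thus $\log\|F_\sigma\|_*\ge u(t_0)-\frac32\,2^{-m}\lambda D-O(\lambda)$.

Compare this with \eqref{small}. Since $h=\lambda/(4J)$ and $J$ is bounded, we obtain
\[
JD/\lambda\ge\kappa2^m/48-O(1/\lambda)\ge\kappa2^m/49 .
\]
If $J=1$, the claim follows from $2^m\ge\sqrt2\sqrt{m2^m}$. If $J\ge2$, then $J\le8D/(\kappa m\lambda)$, and so $(D/\lambda)^2\ge\kappa^2m2^m/392$, which also implies the claim.
\end{proof}

We turn to the construction of separators, beginning with the one which matches Lemma \ref{lemquad}.

\begin{Lem}\label{lemcat}
For $\min(x,y)$ there is a $(\rho,g)$-separator of degree $O(\lambda^2)$ with
\[
\log g\ge-\kappa\lambda^2-O(\lambda\log\lambda).
\]
\end{Lem}

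\begin{proof}
\emph{Step 1: a rotation of a strip.} Let $T=\log(64/\rho)$ and $S=\{u\in\mathbb C:|\re u|<T\}$. The map $u\mapsto\tan(\pi u/(4T))$ sends $S$ conformally onto the unit disc, so
\[
\tan\frac{\pi h(u)}{4T}=i\tan\frac{\pi u}{4T}
\]
defines an odd holomorphic map $h:S\to S$. It interchanges the real and imaginary axes. Consequently $\omega=\cosh h$ is even, satisfies $\omega(\bar u)=\overline{\omega(u)}$ and $|\omega|\le\cosh T$, takes values in $[-1,1]$ for real $u$, and is at least $1$ for imaginary $u$.

For $\im u>0$ the number $E=e^{i\pi u/(2T)}$ satisfies $|E|<1$ and $\re E>0$. As $i\tan(\pi u/(4T))=(E-1)/(E+1)$, we have
\[
h(u)=-T+\frac{4T}{\pi}\arctan E .
\]
Now $\re\arctan E=\frac12\arctan\frac{2\re E}{1-|E|^2}\le\arctan|E|$, and $|\arctan E|\le2|E|$ for $|E|\le1/2$. Using that $h$ is odd, we conclude that
\begin{align}
T-|\re h(u)|&\le\frac{4T}\pi\arctan e^{-\pi|\im u|/(2T)}&&(u\in S),\label{h1}\\
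|\omega(u)-\cosh T|&\le3T\,e^{-\pi|\im u|/(2T)}\cosh T&&(u\in S,\ |\im u|\ge T).\label{h2}
\end{align}

\emph{Step 2: an infinite product.} For $u\in S$ and $|\zeta|\le16/\rho\le\frac12\cosh T$ consider
\[
\Phi=\prod_{j\in\mathbb Z}\frac{\omega(u+2\pi ij)-\zeta}{\cosh T-\zeta}.
\]
By \eqref{h2} the product converges locally uniformly. It is even and $2\pi i$-periodic in $u$. Hence it is a holomorphic function $\Phi(\xi,\zeta)$ of $\xi=\cosh u$ and $\zeta$, the singularities at $\xi=\pm1$ being removable. Since $\cosh S$ contains the disc $|\xi|<\sinh T$, it is defined for $|\xi|,|\zeta|\le16/\rho$.

Take $|\im u|\le\pi$ and put $J=\lceil T\log T\rceil$. Each factor has modulus at most $3$. By \eqref{h2}, a factor with $|j|>J$ differs from $1$ by at most $6Te^{-\pi^2|j|/(2T)}$, so the product of these factors is $1+o(1)$, uniformly. Therefore
\[
|\Phi|\le M:=2\cdot3^{2J+1}=e^{O(T\log T)} .
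\]

For real $\xi,\zeta$ the denominators are positive, and there are three cases.
\begin{itemize}
\item If $\xi\ge1$, take $u$ real. The factors $j$ and $-j$ are conjugate, so $\Phi$ is a nonnegative multiple of $\omega(u)-\zeta$. Thus $\Phi\le0$ for $\zeta\ge1$ and $\Phi\ge0$ for $\zeta\le-1$.
\item If $\xi\le-1$, take $\im u=\pi$. The factors $j$ and $-1-j$ are conjugate, so $\Phi\ge0$.
\item If $|\xi|\le1$, take $u$ imaginary. Then $\omega(u+2\pi ij)\ge1$ for all $j$, so $\Phi\ge0$ for $\zeta\le1$.
\end{itemize}

\emph{Step 3: a lower bound on the positive quadrant.} Put
\[
\Psi(\xi,\zeta)=-2\int_{1/2}^1\Phi(\xi,t\zeta)\,dt .
\]
Then $|\Psi|\le M$. At real points $\Psi$ is real, and $\Psi\le0$ if $\xi\le-1$ or $\zeta\le-2$.

Now let $\xi\ge1$ and $\zeta\ge4$, so that $-\Phi(\xi,t\zeta)=|\Phi(\xi,t\zeta)|$. For all $a\in\mathbb C$,
\[
2\int_{1/2}^1\log|a-t\zeta|\,dt\ge\log\max(|a|,\zeta)-O(1).
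\]
This is clear if $|a|\ge2\zeta$. Otherwise it holds because $\int_{1/2}^1\log|t-b|\,dt$ is bounded below uniformly in $b\in\mathbb C$. We also have $\max(|\cosh h|,1)\ge e^{|\re h|}/3$ and $\cosh T-t\zeta\le e^T$. Jensen's inequality and \eqref{h1}, with $u$ real, therefore give
\begin{align*}
\log\Psi(\xi,\zeta)&\ge-\sum_{|j|\le J}\big(T-|\re h(u+2\pi ij)|\big)-O(J)\\
&\ge-\frac{4T}\pi\sum_{j\in\mathbb Z}\arctan e^{-\pi^2|j|/T}-O(J)\\
&\ge-\frac{8T^2}{\pi^3}\int_0^\infty\arctan e^{-s}\,ds-O(T\log T).
\end{align*}
The last integral equals $G$. So $\Psi\ge g_0$ on this set, for a number $g_0\le1$ with $\log g_0=-\kappa T^2-O(T\log T)$.

\emph{Step 4: truncation.} The function $f(x,y)=\Psi(4x/\rho,4y/\rho)$ is holomorphic and bounded by $M$ on the bidisc of radius $4$. On $[-1,1]^2$ it is at least $g_0$ where $\min(x,y)\ge\rho$, and at most $0$ where $\min(x,y)\le-\rho$. Its Taylor coefficients of total degree $j$ are real and bounded by $M4^{-j}$. Their moduli thus sum to at most $2M$, and those of degree above $D=\lceil T^2\rceil$ contribute at most $M2^{-D}$. Since $\log2>\kappa$, this is at most $g_0/4$ for small $\rho$. If $f_D$ is the Taylor polynomial of degree $D$, then $(f_D-g_0/2)/(3M)$ is a separator with $g=g_0/(12M)$.
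\end{proof}

Part (i) of the next lemma is the construction of \cite{brs}. Applied to the $2^m$ faces of $\psi_1$ it would give a factor of order $m2^m$. In part (ii) we instead approximate the $m$ signs of the coordinates very accurately and the $2^m$ signs belonging to the faces very crudely.

\begin{Lem}\label{lemrat}
There are $(\rho,g)$-separators of degree $O(\lambda)$

(i) for $\psi_\infty$, with $\log g\ge-m\lceil1+\log_4m\rceil\lambda^2-O(\lambda)$;

(ii) for $\psi_1$, with $\log g\ge-7\sqrt{m2^m}\,\lambda^2-O(\lambda)$.
\end{Lem}

\begin{proof}
Let $r=\rho/(2m+1)$ and $J=\lceil\log(1/r)\rceil$. For an integer $K\ge1$ define, following \cite{newman},
\[
\nu(x)=\prod_{j=0}^J(x+e^{-j})^{2K},\qquad s(x)=\frac{\nu(x)}{\nu(x)+\nu(-x)} .
\]
On $\R$ the denominator is at least $\nu(0)=e^{-KJ(J+1)}$. Moreover $0\le s\le1$ and $s(x)+s(-x)=1$. For $x\in[r,1]$ there is a $j\le J$ with $xe^j\in[1,e]$, and then $|x-e^{-j}|\le(x+e^{-j})/2$. Hence
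\begin{equation}\label{selector}
s(-x)\le4^{-K}\qquad(r\le x\le1).
\end{equation}

(i) Take $K=\lceil1+\log_4m\rceil$ and $f=\frac12-\sum_is(-x_i)$. By \eqref{selector}, $\sgn(\psi_\infty)f\ge1/4$ at all points of the cube where $|\psi_\infty|\ge\rho$. Multiply $f$ by $\prod_i(\nu(x_i)+\nu(-x_i))\ge e^{-mKJ(J+1)}$. The result is a polynomial of degree $O(\lambda)$ whose coefficients have absolute sum $e^{O(\lambda)}$, because this sum is submultiplicative. Dividing by it proves (i).

(ii) Take $B=\lceil\sqrt{2^m/m}\,\rceil$ and $K=3B$. Then $B\ge\max(2,m/2)$, and so $e^B\ge m+1$. With $a_j=e^{-jB}$ put
\[
\chi(\ell)=\sum_{j=0}^{\lceil J/B\rceil}\frac{a_j\ell}{\ell^2+a_j^2},\qquad
f(y,x)=\sum_{\sigma\in\{\pm1\}^m}\chi(y-\sigma^\top x)\prod_{i=1}^ms(\sigma_ix_i).
\]
The $j$th term of $\chi$ has the sign of $\ell$, and its modulus lies between $\frac12\min(|\ell|/a_j,a_j/|\ell|)$ and twice this number. Therefore $|\chi|\le2/(1-e^{-B})\le3$ on $\R$, and
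\[
\sgn(\ell)\chi(\ell)\ge e^{-B}/2\qquad(r\le|\ell|\le m+1).
\]

Consider a point of the cube with $|\psi_1|\ge\rho$. The weights $\prod_is(\sigma_ix_i)$ are nonnegative and sum to $1$. By \eqref{selector}, the $\sigma$ with $\sigma_ix_i\le-r$ for some $i$ have total weight at most $m4^{-K}$. For all other $\sigma$, the number $y-\sigma^\top x$ is within $2mr$ of $\psi_1$. It thus has the sign of $\psi_1$ and modulus in $[r,m+1]$. Consequently
\[
\sgn(\psi_1)f\ge e^{-B}/2-4m4^{-K}\ge e^{-B}/4 .
\]
The common denominator of $f$ satisfies
\[
\prod_i\big(\nu(x_i)+\nu(-x_i)\big)\prod_{\sigma,j}\big((y-\sigma^\top x)^2+a_j^2\big)\ge\exp\{-(mK+2^m/B)\lambda^2-O(\lambda)\},
\]
and $mK+2^m/B\le7\sqrt{m2^m}$. We clear this denominator and normalize as in (i).
\end{proof}

\begin{Lem}\label{lemtest}
Assume \eqref{model}. Let $\delta$ be small, $n\ge L^4$ and $\rho=\delta/(4L^4)$. If $P$ is a $(\rho,g)$-separator of degree $D\le L^3$ with $g\ge e^{-L^3}$, then Algorithm \ref{alg1} has level $\alpha$ and power at least $\alpha+\alpha'g/2$ on $U_\delta$.
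\end{Lem}

\begin{proof}
The recentred point satisfies $|\bar w|\le2dR$ and
\begin{equation}\label{recentre}
[\psi(\bar w+u)]_1=[\psi(w+u)]_1\qquad\text{for }|u|\le R .
\end{equation}
For $\psi_\infty$ this holds coordinate by coordinate. For $\psi_1$ the increments $\psi_1(\bar w+u)-\psi_1(\bar w)$ and $\psi_1(w+u)-\psi_1(w)$ coincide and are at most $dR$ in modulus, while $\psi_1(\bar w)=[\psi_1(w)]_{(d+1)R}$.

Let $\theta=p-q$ and $u=\sqrt n\,A\theta-w$, where $w=\sqrt n\,A\hat\theta^{(0)}$. Let $\mathcal G$ be the event that $|\hat\theta^{(0)}-\theta|\le\eta$ and $|u|\le R$. By Hoeffding's inequality, uniformly on $\Theta$,
\[
\mathbb P(\mathcal G^c)\le Ce^{-cL^4}\le\alpha'g/2 .
\]
We condition on $\hat\theta^{(0)}$ and suppose that $\mathcal G$ holds. If the algorithm accepts in step 2, then $(p,q)\notin U$, and the rejection probability is $0\le\alpha-\alpha'g$.

Otherwise \eqref{model} applies to $\theta$, so $\psi(w+u)=\sqrt n(\epsilon-\|\theta\|)$. The point $z=L^{-4}(\bar w+u-\delta\mathbf e/2)$ satisfies $|z|\le1/2$. By \eqref{recentre}, $\psi(z)\le-2\rho$ under $H_0$ and $\psi(z)\ge2\rho$ on $U_\delta$.

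The vectors $Z^{(j)}$ are conditionally independent and identically distributed. Before truncation they have mean $z$, and by Hoeffding's inequality they deviate from it by more than $t$ with probability at most $Ce^{-ct^2L^8/D}$. The conditional mean $\tilde z\in[-1,1]^d$ of $Z^{(j)}$ therefore satisfies
\[
|\tilde z-z|\le Ce^{-cL^5}\le\rho/d ,
\]
whence $|\psi(\tilde z)-\psi(z)|\le\rho$. The conditional mean of $\hat P$ is $P(\tilde z)$. So on $\mathcal G$ the conditional rejection probability is at most $\alpha-\alpha'g$ under $H_0$ and at least $\alpha+\alpha'g$ on $U_\delta$. The bound on $\mathbb P(\mathcal G^c)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first convert a test into a bounded polynomial. For $v\in\HH$ let $\partial(v)=\lim_{t\downarrow0}(\|\theta^\circ+tv\|-\epsilon)/t$. Suppose that a linear map $\Lambda:\R^d\to\HH$ satisfies
\begin{equation}\label{embed}
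\partial(\Lambda z)=-\psi(z)\qquad(z\in\R^d).
\end{equation}
For any test, $\beta_\varphi(p,q^\circ)$ is a combination of the multinomial probabilities of $X$ with coefficients in $[0,1]$. For complex $v$ with $\sum_iv_i=0$ we thus have
\[
|\beta_\varphi(p^\circ+v,q^\circ)|\le\Big(\sum_i|p_i^\circ+v_i|\Big)^{n_1}\le\Big(1+\sum_i\frac{|v_i|^2}{2p_i^\circ}\Big)^{n_1},
\]
where we used $|a|\le(|a|^2+b^2)/(2b)$ for $b>0$. Hence there is a $c>0$, independent of $n$ and $\varphi$, such that the polynomial
\[
f(z)=\beta_\varphi(p^\circ+c\Lambda z/\sqrt n,\,q^\circ)
\]
is bounded by $2$ on the unit polydisc.

By \eqref{embed} and the Lipschitz continuity of the norm,
\[
\sqrt n\big(\epsilon-\|\theta^\circ+c\Lambda z/\sqrt n\|\big)\to c\,\psi(z)\quad\text{uniformly on }[-1,1]^d .
\]
Put $\rho=2\delta/c$, so that $\lambda=L+O(1)$. For $n\ge n_0(\delta)$, the points of the cube with $\psi\ge\rho$ correspond to parameters in $U_\delta$, and those with $\psi\le-\rho$ to parameters in $U_0$. If the norm is locally a maximum of finitely many linear forms, the convergence is an identity from some $n$ on which does not depend on $\delta$. In that case $n\ge L^4$ suffices for small $\delta$.

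Suppose that $\Delta=\inf_{U_\delta}\beta_\varphi-\sup_{U_0}\beta_\varphi>0$, and let $b$ be the midpoint of this infimum and supremum. Then $Q=(f-b)/3$ is bounded by $1$ on the unit polydisc, and on $[-1,1]^d$
\begin{equation}\label{gap}
Q\ge\Delta/6\ \text{ where }\psi\ge\rho,\qquad Q\le-\Delta/6\ \text{ where }\psi\le-\rho .
\end{equation}

\emph{Part (a).} The function $\partial$ is sublinear but not linear, so $\partial(v)+\partial(-v)>0$ for some $v\in\HH$. Homogeneity of the norm gives $\partial(v+t\theta^\circ)=\partial(v)+t\epsilon$ for all real $t$. After adding a multiple of $\theta^\circ$ to $v$ and rescaling, we may assume $\partial(v)=\partial(-v)=1$. Then
\[
\Lambda(x,y)=\frac{x-y}2\,v-\frac{x+y}{2\epsilon}\,\theta^\circ
\]
satisfies \eqref{embed} with $\psi=\min(x,y)$. By \eqref{gap} and Lemma \ref{lemquad}, $\Delta\le6Q(\rho,\rho)\le\exp(-\kappa L^2+CL)$.

\emph{Part (b).} If the norm equals $\max_i\ell_i$ near $\theta^\circ$, then \eqref{model} holds for small $U$ and $\eta$, with $\psi=\psi_\infty$ and $A\theta=(\epsilon-\ell_i(\theta))_i$. Apply Lemma \ref{lemtest} to the separators of Lemma \ref{lemcat} and Lemma \ref{lemrat}(i), now with $\rho=\delta/(4L^4)$. Both assertions follow, since $\lambda=L+O(\log L)$ and $\lceil1+\log_4m\rceil<2+\log_4m$.

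\emph{Part (c).} By \eqref{local}, condition \eqref{model} holds with $\psi=\psi_1$ for small $U$ and $\eta$. The lower bound follows from Lemma \ref{lemrat}(ii) and Lemma \ref{lemtest}.

For the upper bound, number the classes so that $\theta^\circ_1=\dots=\theta^\circ_m=0$ and $\theta^\circ_{m+1}>0>\theta^\circ_{m+2}$. This is possible because $\theta^\circ\in\HH\setminus\{0\}$. With $\Sigma=x_1+\dots+x_m$, the map
\[
\Lambda(y,x)=\big(x_1,\dots,x_m,\,-(y+\Sigma)/2,\,(y-\Sigma)/2,\,0,\dots,0\big)
\]
takes values in $\HH$ and satisfies \eqref{embed} with $\psi=\psi_1$. Let $Q$ and $\rho=2\delta/c$ be as in \eqref{gap}. Let $P$ be the Taylor polynomial of $z\mapsto Q(\sqrt\rho\,z)$ of degree $D=\lfloor\sqrt{m2^m}\lambda/300\rfloor$. By Cauchy's inequality the homogeneous parts of $Q$ are bounded by $1$ on the unit polydisc. Hence
\[
|P(z)-Q(\sqrt\rho\,z)|\le2\rho^{(D+1)/2}\qquad\text{on }[-1,1]^{m+1}.
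\]
If $\Delta/6$ were larger than this error, $P$ would satisfy the sign conditions of Lemma \ref{lemdeg} with $\sqrt\rho$ in place of $\rho$, which its degree does not allow. Therefore, for small $\delta$,
\[
\Delta\le12\rho^{(D+1)/2}\le12\exp\big(-\tfrac1{600}\sqrt{m2^m}\,\lambda^2\big)\le\exp\big(-\tfrac1{700}\sqrt{m2^m}\,L^2\big).\qedhere
\]
\end{proof}

\setlength{\bibsep}{2pt}
\end{document}
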